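# How Much of the Support Set Does MetaMix Make a Learner Store? A Sharp Trade-off under Gaussian Nuisance Features

Claude

*Autonomous unpublished manuscript*

## Abstract

MetaMix (Yao et al., 2021) mixes support and query examples so that a meta-learner cannot disregard its support set. We determine how much dependence this forces in a model whose tasks can be memorized. Each input has a low-dimensional part that determines its label, and $d$ irrelevant Gaussian features whose amplitude varies in $[1,1+\eta]$ with $\eta>0$. Inputs are mixed with a $\mathrm{Beta}(\alpha,\alpha)$ weight. For $\alpha\le2$, the least squared MetaMix loss of any learner that retains $R$ nats about its $K$ support examples is

$$\frac{c_\alpha}{d\,(1-e^{-2R/(Kd)})},$$

up to a factor $1+O(\eta)+o(1)$, for fixed $K$ as $d,R\to\infty$. The constant $c_\alpha$ is explicit. As $\eta\to0$, coming within a factor two of the best loss therefore costs half a bit per irrelevant feature of every support example. The unaugmented loss can be made zero with no information at all. A learner that never reads the support labels attains the curve, so this dependence does not imply adaptation to new tasks. The range $\alpha\le2$ is sharp: for every $\alpha>2$ and small $\eta$, a hashing learner beats the formula at bounded rates $R/(Kd)$.

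## 1. Introduction

A meta-learner is trained on many tasks in order to solve a new task from a small support set. If the input alone determines the label on all training tasks, the learner can succeed during training without using any support set. Yin et al. (2020) identified this failure, known as memorization overfitting.

Yao et al. (2021) address it by task augmentation. Their first criterion asks an augmentation to increase the learner's dependence on the support set, measured by mutual information. Their method, MetaMix, scores the adapted model on mixtures of a support example and a query example. Their Corollary 1 states that the resulting gain in dependence is nonnegative. It gives no positive lower bound on the dependence that a small loss requires, and it does not say which part of the support set matters.

We answer both questions for tasks with Gaussian nuisance features. We measure dependence by the information in the adapted parameters, and place no restriction on the architecture or the inner loop. To predict a mixed label, the learner must estimate the mixing weight. It can do this by correlating the mixed input with the support example that went into it. Each irrelevant feature provides one more measurement of the weight, so MetaMix rewards storing irrelevant features.

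The difficulty lies in the sharp constant. The mixed input is itself side information about the support example. For any one mixing weight, the learner could store a hash and use the mixed input to resolve it. A sharp lower bound must therefore constrain what one set of parameters can do at all mixing weights simultaneously.

Our contributions concern input-level mixing under squared loss. They are asymptotic, and their constants become exact as the amplitude fluctuation $\eta$ tends to zero.

1. For $\alpha\le2$ we determine the trade-off between MetaMix loss and support information at every rate. This range includes both default values of Yao et al. (2021), namely $0.5$ and $2$.
2. We show that $\alpha=2$ is the threshold above which hashing helps. Hashing reduces the loss by a factor of at most two, and we find the exact reduction as $\alpha\to\infty$.
3. Our optimal learners ignore the support labels. MetaMix thus forces a dependence of order $Kd$ nats near its optimum, and this dependence is compatible with chance accuracy on relabeled tasks.

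## 2. Preliminaries

Logarithms are natural.

**Tasks.** A task $\mathcal T$ is drawn uniformly from a finite family of $N$-class problems, $N\ge2$. An example of class $c$ in task $i$ has the one-hot label $y=e_c$ and the input

$$x=(u,\xi)\in\mathbb R^{d_0}\times\mathbb R^d,\qquad \xi=sg.$$

The content $u$, the amplitude $s$ and the noise $g$ are independent, with

$$u\sim p_{i,c},\qquad s\sim\mathrm{Unif}[1,1+\eta],\qquad g\sim\mathcal N(0,I_d),\qquad 0<\eta\le1.$$

The densities $p_{i,c}$ are continuous and have pairwise disjoint compact supports. Hence the content determines both the task and the label.

Given the task, the support set $\mathcal D^s=\{(x_j,y_j)\}_{j\le K}$ consists of $K$ independent examples. Their classes may be uniformly random or fixed in advance. The query example $(x',y')$ is independent of them and has a uniformly random class. Primes always denote query variables.

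**MetaMix.** Independently draw $J$ uniformly from $\{1,\dots,K\}$ and $\lambda\sim\mathrm{Beta}(\alpha,\alpha)$, and set

$$x^{mix}=\lambda x_J+(1-\lambda)x'=(\bar u,z),\qquad y^{mix}=\lambda y_J+(1-\lambda)y'.$$

A *learner* consists of a possibly randomized map $\mathcal D^s\mapsto\phi$ into a standard Borel space, and a measurable predictor $f(\phi,x)\in\mathbb R^N$. Both may depend on the task family, which accounts for everything learned in the outer loop. The predictor sees one input at a time. Its MetaMix loss is

$$\mathcal L=\mathbb E\,\|f(\phi,x^{mix})-y^{mix}\|^2 .$$

The parameters $\alpha,\eta,N$ and the content densities stay fixed while $K,d,R$ vary. Unspecified constants may depend on the fixed parameters.

## 3. Support Information Forced by MetaMix

**Definition 1 (Loss at a given information budget).** For $R\in(0,\infty]$, let $\mathcal L^*(R)$ be the infimum of $\mathcal L$ over all learners with $I(\phi;\mathcal D^s\mid\mathcal T)\le R$.

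Information about the task is free in this definition. The ordinary query loss is zero with a constant $\phi$. Mixing two query examples also needs no budget, because $\phi=\mathcal T$ is optimal for that objective. Any need for a budget is therefore caused by mixing the support set with the query set.

Write

$$\varrho=\frac R{Kd},\qquad n=d(1-e^{-2\varrho}),\qquad m=\mathbb E\lambda^2=\frac{\alpha+1}{2(2\alpha+1)},\qquad c_\alpha=2\Big(1-\frac1N\Big)m .$$

The quantity $n$ is within a factor two of $\min\{d,2R/K\}$. Call a sequence of triples $(K,d,R)$ *regular* if $n\to\infty$ and $\log K=o(n^{\alpha/(2+\alpha)})$.

**Theorem 1.** *Let $0<\alpha\le2$. Along every regular sequence,*

$$(1+\eta)^{-4}-o(1)\ \le\ \frac{n\,\mathcal L^*(R)}{c_\alpha}\ \le\ (1+\eta)^2+o(1).$$

*The lower bound requires only $n\to\infty$. The upper bound holds for every $\alpha>0$. It is attained by a deterministic learner whose parameter takes at most $e^R$ values and which does not read the support labels.*

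When $1\ll R/K\ll d$, the loss is about $c_\alpha K/(2R)$. Without a budget, it is about $c_\alpha/d$. Comparison with the latter gives the following.

**Corollary 1.** *Fix $\alpha\le2$, $K$ and $A\ge1$, and let $d\to\infty$. Any learners with $\mathcal L\le A\,\mathcal L^*(\infty)$ satisfy*

$$\liminf_{d\to\infty}\frac{I(\phi;\mathcal D^s\mid\mathcal T)}{Kd}\ \ge\ -\frac12\log\Big(1-\frac1{A(1+\eta)^6}\Big).$$

*Proof.* Suppose the ratio is at most a fixed $\varrho>0$ along a subsequence. Theorem 1, applied at $R=\varrho Kd$ and at $R=\infty$, gives $(1+\eta)^{-4}/(1-e^{-2\varrho})\le A(1+\eta)^2$. ∎

For $A=2$ and $\eta\to0$ this is half a bit per feature, and Theorem 1 shows that this amount is sharp.

The upper bound also limits what can be inferred from dependence. Apply a uniformly random permutation to the class labels of a task. The predictions of the learner in Theorem 1 do not change, so its expected accuracy on the relabeled task is exactly $1/N$.

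**More concentrated mixing weights.** The behavior changes above $\alpha=2$.

**Theorem 2.** *Let $\alpha>2$, and consider a regular sequence with $\varrho\to\varrho_*\in[0,\infty)$.*

*(a) We have $n\mathcal L^*(R)/c_\alpha\ge(1+\eta)^{-4}\big(1-\tfrac12e^{-2\varrho_*}\big)-o(1)$.*

*(b) There is $\epsilon>0$, depending only on $\alpha$ and $\varrho_*$, such that $n\mathcal L^*(R)/c_\alpha\le(1+\eta)^2(1-\epsilon)+o(1)$. In particular, the lower bound of Theorem 1 fails for all small $\eta$.*

*(c) For every $\epsilon>0$, if $\alpha$ is large enough and $\eta$ is small enough, then $n\mathcal L^*(R)/c_\alpha\le1-\tfrac12e^{-2\varrho_*}+\epsilon+o(1)$.*

*The learners in (b) and (c) do not read the support labels.*

**Scope.** Yao et al. (2021) draw the mixing layer from a set $\mathcal C$. If the draw is uniform and $\mathcal C$ contains the input layer, our lower bounds hold after division by $|\mathcal C|$. They also hold for the excess cross-entropy of probability-valued predictors, because Pinsker's inequality gives $\mathrm{KL}(y^{mix}\|f)\ge\|y^{mix}-f\|^2$.

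The criterion of Yao et al. measures information in the predictions. Given the task and the mixed input, that quantity is at most our budget, and our lower bounds concern the budget itself. We make no claim for $\eta=0$, where the norm of the mixed input gives precise information about $\lambda$.

## 4. Theoretic Analysis

This section states the ingredients. Their proofs and the proofs of the theorems are in the appendices.

**Analysis of the lower bound.** Let $X\sim\mathcal N(0,I_d)$, and let $U$ be any variable jointly distributed with it. Later, $X$ will be the noise of the mixed support example and $U$ will be $\phi$.

Let $W$ be a standard Brownian motion in $\mathbb R^d$, independent of $(U,X)$. Put

$$Y_\tau=X+W_\tau,\qquad S_\tau=\mathbb E[W_\tau/\tau\mid U,Y_\tau],$$

and define the *profile* $q$ of $U$ by

$$\frac1d\,\mathbb E\|S_\tau\|^2=\frac1{1-q(\tau)+\tau}.$$

If $U$ is $X$ plus isotropic Gaussian noise, then $q$ is constant and equals the fraction of variance that $U$ explains. In general, $q(\tau)$ measures the usefulness of $U$ given side information of noise level $\tau$. Define

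$$\mathsf r[q]=\frac12\int_0^\infty\Big(\frac1{1-q(\tau)+\tau}-\frac1{1+\tau}\Big)d\tau .$$

A constant profile has $\mathsf r[q]=-\frac12\log(1-q)$.

**Lemma 1.** *The profile takes values in $[0,1]$, is nonincreasing, and satisfies $\mathsf r[q]\le I(U;X)/d$.*

The main step is that this single profile limits estimation at every mixing weight.

**Lemma 2.** *Let $\tilde q$ be measurable with $\max\{q,q_1\}\le\tilde q\le1$ for a constant $q_1>0$. For $a,v>0$, let $Z=aX+\sqrt v\,g'$ with $g'$ an independent standard Gaussian. Let $\psi$ be bounded and measurable, and set $F(a,v)=\mathbb E\,\psi(U,Z)$. Then, with subscripts denoting partial derivatives,*

$$d\,\mathrm{Var}\,\psi(U,Z)\ \ge\ vF_a^2+2v^2F_v^2+(F_a-2aF_v)^2\,a^2\int_0^{v/a^2}\Big(\frac1{\tilde q(\tau)}-1\Big)d\tau .$$

The first two terms form the Cramér–Rao bound for an observer who knows $X$. The last term is the price of knowing only $U$. The next lemma removes any assumption on the bias.

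**Lemma 3.** *In the setting of Lemma 2, let $\chi$ be a $C^1$ function supported in a compact set $Q\subset(0,\infty)^2$. Then*

$$\iint\chi^2\,\mathbb E(\psi-a)^2\,da\,dv\ \ge\ \iint\chi^2\,\frac{a^2}d\int_0^{v/a^2}\frac{d\tau}{\tilde q(\tau)}\,da\,dv-\frac{C}{(dq_1)^2},$$

*where $C$ depends only on $Q$ and on an upper bound for the $C^1$ norm of $\chi$.*

It remains to find the best profile for the Beta distribution. Let

$$\zeta=(1+\eta)^{-2},\qquad G(\tau)=\mathbb E\big[\lambda^2\,\mathbf 1\{\tau\lambda^2<\zeta(1-\lambda)^2\}\big],\qquad h(r)=1+\frac{k_\alpha}{e^{2r}-1},$$

where $k_\alpha=1$ for $\alpha\le2$ and $k_\alpha=\frac12$ for $\alpha>2$.

**Lemma 4.** *If $q:(0,\infty)\to(0,1]$ is nonincreasing and $\mathsf r[q]\le r<\infty$, then*

$$\int_0^\infty\frac{G(\tau)}{q(\tau)}\,d\tau\ \ge\ m\zeta^2h(r).$$

For $\alpha\le2$ and $\zeta=1$, the constant profile attains equality. In this range, small mixing weights occur often enough that relying on side information does not pay.

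**Analysis of the upper bound.** For each support example, the learner stores a *probe*: a short vector whose inner product with that example's nuisance features is almost one. Let

$$b_{d,t}(\nu)=\frac d2\log\frac{1-t\nu/d}{1-\nu/d}.$$

**Lemma 5.** *Fix $t\in[0,1)$ and $\epsilon>0$, and let $\nu\to\infty$ with $\nu<d$. There is a random code, independent of the data, that maps $\xi=sg$ to a vector $w$ and a message. The message alphabet has log-size at most $b_{d,t}(\nu)+O(\log\nu)$. Uniformly in $s\in[1,2]$:*

*(i) We always have $\|w\|^2\le(1+o(1))/\nu$. With probability $1-O(\nu^{-2})$, we have $|\langle w,\xi\rangle-1|\le1/\nu$.*

*(ii) If $t=0$, the message determines $w$. If $t>0$, a decoder recovers $w$ with probability $1-O(\nu^{-2})$ from the message and the direction of $\rho g+\sqrt{1-\rho^2}\,g'$. This holds uniformly over the unknown $\rho\in[\sqrt t+\epsilon,1]$.*

Let $\ell(u)$ be the one-hot label of the content support nearest to $u$. This function depends only on the task family.

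**Algorithm 1 (A learner that ignores support labels).**

1. In the inner loop, store for every $j$ the message for a probe $w_j$ with $t=0$. Also store a rounded content $\hat u_j$ with $\|\hat u_j-u_j\|\le1/n$.
2. On input $(\bar u,z)$, let $\hat J$ maximize $\langle w_j,z\rangle$. Let $\hat\lambda$ be this maximum clipped to $[0,1]$.
3. Output the following vector, omitting the second term if $\hat\lambda=1$:

$$\hat\lambda\,\ell(\hat u_{\hat J})+(1-\hat\lambda)\,\ell\Big(\frac{\bar u-\hat\lambda\hat u_{\hat J}}{1-\hat\lambda}\Big).$$

## 5. Discussion of Related Work

Memorization overfitting and its treatment by augmentation were studied by Yin et al. (2020), Rajendran et al. (2020) and Yao et al. (2021). Analyses of mixup (Zhang et al., 2018) and of task interpolation describe regularization effects (Zhang et al., 2021; Yao et al., 2022) or minimizers of the mixed loss (Chidambaram et al., 2022). They do not bound from below the information that the inner loop must retain.

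Our budget is the excess memorization of Brown et al. (2021) and Feldman et al. (2025). These papers exhibit classification problems on which accuracy requires storing irrelevant information, using strong data processing inequalities. Their bounds identify the order of magnitude. In our model the classification problem requires no such information. The augmentation creates the entire requirement, and we identify its leading constant at every rate.

The closest technical work concerns estimation under communication constraints (Zhang and Berger, 1988; Han and Amari, 1995; Hadar and Shayevitz, 2019). With unlimited samples and $k$ nats of communication, Hadar et al. (2019) showed that the minimax risk for a correlation is $(1+o(1))/(2k)$. Near a given correlation $\rho$, they bounded the risk between $(1-|\rho|)^2/(2k)$ and $(1-\rho^2)^2/(2k)$ to leading order.

At low rates, Theorem 1 corresponds to a weighted average of the larger quantity $(1-\rho^2)/(2k)$. It therefore cannot follow by averaging local lower bounds, however sharp they are. Lemmas 2 and 4 supply the joint constraint over all correlations, with an unknown noise scale and at every rate.

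Several ingredients are known.

- Lemma 1 combines the I-MMSE identity (Guo et al., 2005) with Blachman's (1965) proof of Stam's inequality. It is a form of the single-crossing property (Guo et al., 2011).
- The pairing of a score with a martingale integrand in Lemma 2 resembles thermodynamic uncertainty relations (Dechant and Sasa, 2018).
- Lemma 3 follows the method of Brown and Gajek (1990).
- Lemma 5 is a spherical version of the estimators cited above, with Wyner–Ziv (1976) binning.
- Coding for uncertain side information goes back to Heegard and Berger (1985). Ng et al. (2012) study when it helps in source reconstruction.

## 6. Conclusion

With Gaussian nuisance features of fluctuating amplitude, the qualitative claim that input-level MetaMix increases support dependence sharpens to an explicit curve for $\alpha\le2$. Approaching the best loss requires storing a constant amount of information about every irrelevant feature. A learner can attain the whole curve without reading a support label, so the dependence alone does not guarantee adaptation. We have not determined the exact constant for $2<\alpha<\infty$, where Theorem 2 gives bounds within a factor two as $\eta\to0$.

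## Appendix A. Detailed Proofs of Lemmas 1–4

### A.1 Proof of Lemma 1

Write $j(\tau)=\mathbb E\|S_\tau\|^2/d$. Jensen's inequality gives $j(\tau)\le1/\tau$. Also

$$\mathbb E\langle S_\tau,Y_\tau\rangle=\mathbb E\langle W_\tau,Y_\tau\rangle/\tau=d,\tag{1}$$

so Cauchy–Schwarz gives $j(\tau)\ge1/(1+\tau)$. Hence $0\le q\le1$.

For monotonicity, let $\delta>0$ and $\Delta=W_{\tau+\delta}-W_\tau$. Given $(U,X,W_{\tau+\delta})$, both $W_\tau/\tau$ and $\Delta/\delta$ have mean $W_{\tau+\delta}/(\tau+\delta)$. Moreover, $\mathbb E[W_\tau/\tau\mid U,Y_\tau,\Delta]=S_\tau$. Thus for every real $\theta$,

$$S_{\tau+\delta}=\mathbb E\big[\theta S_\tau+(1-\theta)\Delta/\delta\ \big|\ U,Y_{\tau+\delta}\big].$$

The two summands are orthogonal, so $j(\tau+\delta)\le\theta^2j(\tau)+(1-\theta)^2/\delta$. Optimizing $\theta$ gives $1/j(\tau+\delta)\ge1/j(\tau)+\delta$, which says $q(\tau+\delta)\le q(\tau)$.

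The I-MMSE identity (Guo et al., 2005) states that a square-integrable vector $V$ independent of $W$ satisfies

$$I(V;V+W_\tau)=\frac12\int_\tau^\infty\mathbb E\big\|V-\mathbb E[V\mid V+W_\sigma]\big\|^2\,\frac{d\sigma}{\sigma^2}.$$

Apply it to $X$, and then to $X$ given $U$. The mean squared errors are $d\cdot\sigma/(1+\sigma)$ and $d\cdot(\sigma-\sigma^2j(\sigma))$, respectively. Since $U-X-Y_\tau$ is a Markov chain,

$$I(U;X)\ge I(U;Y_\tau)=I(X;Y_\tau)-I(X;Y_\tau\mid U)=\frac d2\int_\tau^\infty\Big(j(\sigma)-\frac1{1+\sigma}\Big)d\sigma .$$

Let $\tau\downarrow0$. ∎

### A.2 Proof of Lemma 2

Put $T=v/a^2$ and realize $Z$ as $aY_T$. For $0<\tau<T$, define

$$\psi_\tau(\cdot,z)=\mathbb E_{g'}\,\psi\big(\cdot,z+\sqrt{v-a^2\tau}\,g'\big),\qquad M_\tau=\nabla_z\psi_\tau(U,aY_\tau).$$

Each $\psi_\tau$ is smooth in $z$ with bounded derivatives. The process $\psi_\tau(U,aY_\tau)$ is the Doob martingale of $\psi(U,Z)$, and its differential is $a\langle M_\tau,dW_\tau\rangle$. The Itô isometry gives

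$$\mathrm{Var}\,\psi(U,Z)\ge a^2\int_0^T\mathbb E\|M_\tau\|^2d\tau.\tag{2}$$

Fix $\tau$. For $(a_1,v_1)$ near $(a,v)$,

$$F(a_1,v_1)=\mathbb E\,\psi_\tau\Big(U,\ a_1X+\sqrt{(v_1-v+a^2\tau)/\tau}\;W_\tau\Big).$$

Differentiating at $(a,v)$ yields

$$A:=F_a=\mathbb E\langle X,M_\tau\rangle,\qquad B:=2aF_v=\mathbb E\langle W_\tau,M_\tau\rangle/\tau .$$

Since $M_\tau$ is a function of $(U,Y_\tau)$, we get $\mathbb E\langle S_\tau,M_\tau\rangle=B$. We also have $\mathbb E\langle Y_\tau,M_\tau\rangle=A+\tau B$.

By (1), the vector $S^\perp=S_\tau-Y_\tau/(1+\tau)$ is orthogonal to $Y_\tau$ in $L^2$. It satisfies

$$\mathbb E\langle S^\perp,M_\tau\rangle=\frac{B-A}{1+\tau},\qquad 
\frac{\mathbb E\|S^\perp\|^2}{d}=\frac{q}{(1-q+\tau)(1+\tau)}\le\frac{\tilde q}{(1-\tilde q+\tau)(1+\tau)}.$$

Apply Bessel's inequality to $M_\tau$ with the vectors $Y_\tau$ and $S^\perp$:

$$d\,\mathbb E\|M_\tau\|^2\ge\frac{(A+\tau B)^2}{1+\tau}+(A-B)^2\Big(\frac1{\tilde q}-\frac1{1+\tau}\Big)
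=A^2+\tau B^2+(A-B)^2\Big(\frac1{\tilde q}-1\Big).$$

This also holds if $S^\perp=0$, since then $A=B$. Substitute into (2), and use $a^2T=v$ and $a^2T^2B^2/2=2v^2F_v^2$. ∎

### A.3 Proof of Lemma 3

Let $o=(1,-2a)^\top$, and put

$$\Lambda=a^2\int_0^{v/a^2}\Big(\frac1{\tilde q}-1\Big)d\tau,\qquad V=\frac1d\Big[\mathrm{diag}(v,2v^2)+\Lambda\,oo^\top\Big].$$

Lemma 2 says $\mathrm{Var}\,\psi\ge\nabla F^\top V\nabla F$. The matrix $V$ is positive semidefinite and locally Lipschitz in $(a,v)$. On $Q$, its entries and their almost-everywhere derivatives are $O(1/(dq_1))$. Its first diagonal entry is

$$V_{11}=\frac{a^2}d\int_0^{v/a^2}\frac{d\tau}{\tilde q}.$$

Let $V_1$ be the first column of $V$. Let $b=F-a$ be the bias, which is smooth for $v>0$. Since $\nabla F=(1,0)^\top+\nabla b$,

$$\mathbb E(\psi-a)^2\ge b^2+V_{11}+2\langle\nabla b,V_1\rangle .$$

Multiply by $\chi^2$ and integrate the last term by parts. With $H=2\langle\nabla\chi,V_1\rangle+\chi\,\mathrm{div}V_1$, this gives

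$$\iint\chi^2\,\mathbb E(\psi-a)^2\ge\iint\big(\chi^2V_{11}+(\chi b)^2-2\chi bH\big)\ge\iint\chi^2V_{11}-\iint H^2 .$$

The function $H$ is supported in $Q$ and is $O(1/(dq_1))$. ∎

### A.4 Proof of Lemma 4

Let $\Phi(\kappa)=\mathbb E\big((1-\lambda)^2-\kappa\lambda^2\big)_+$. Then

$$\int_\kappa^\infty G(\tau)\,d\tau=\zeta\,\Phi(\kappa/\zeta).\tag{3}$$

We use two facts. First, $1/q$ is nonnegative and nondecreasing. By the layer-cake formula, replacing $G$ by a weight with smaller tail integrals can only decrease $\int G/q$. Second, convexity gives, for every $D>0$,

$$\frac1{1-q(\tau)+\tau}\ge\frac1{D+\tau}+\frac{q(\tau)-(1-D)}{(D+\tau)^2}.\tag{4}$$

**Case $\alpha\le2$.** We first show that $\Phi(\kappa)\ge m/(1+\kappa)$. Put

$$P=\lambda(1-\lambda),\qquad A=\lambda^2+(1-\lambda)^2=1-2P,\qquad V=\lambda^2/A.$$

Then $\mathbb EA=2m$ and $dV/d\lambda=2P/A^2$. Reweight the law of $\lambda$ by $A/(2m)$, and write $\tilde{\mathbb E}$ for the new expectation. Under this law, $V$ has density proportional to $P^{\alpha-2}(1-2P)^3$. The density is symmetric about $\frac12$. Because $\alpha\le2$, it is nonincreasing on $(0,\frac12]$.

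The function $\varphi(x)=(1-(1+\kappa)x)_+$ is convex, so $\varphi(x)+\varphi(1-x)$ is also nonincreasing on $(0,\frac12]$. Chebyshev's integral inequality for similarly ordered functions gives

$$\Phi(\kappa)=2m\,\tilde{\mathbb E}\varphi(V)\ge2m\int_0^1\varphi(x)\,dx=\frac m{1+\kappa}.$$

Now take $D=e^{-2r}$. By (3), the tail of $G$ at $\kappa$ is at least $m\zeta^2/(1+\kappa)$, and hence at least $m\zeta^2D/(D+\kappa)$. The function $D/(D+\tau)^2$ is a probability density on $(0,\infty)$ with tail $D/(D+\kappa)$. Tail comparison and Jensen's inequality give

$$\int_0^\infty\frac Gq\,d\tau\ge\frac{m\zeta^2}{\bar q},\qquad\text{where }\ \bar q=\int_0^\infty\frac{D\,q(\tau)}{(D+\tau)^2}\,d\tau .$$

Subtract $1/(1+\tau)$ from (4) and integrate. This gives $2r\ge2r+(\bar q-(1-D))/D$. Hence $\bar q\le1-e^{-2r}=1/h(r)$.

**Case $\alpha>2$.** By Jensen's inequality and (3), the tail of $G$ at $\kappa$ is at least $m(\zeta-\kappa)_+$. Therefore

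$$\int_0^\infty\frac Gq\,d\tau\ge m\int_0^\zeta\frac{d\tau}q\ge\frac{m\zeta}{\bar q},\qquad\text{where }\ \bar q=\frac1\zeta\int_0^\zeta q\,d\tau .$$

Take $D=1-\bar q$, which is positive because $\mathsf r[q]<\infty$. The last term of (4) has nonnegative integral over $(0,\zeta)$, by Chebyshev's integral inequality. The integrand defining $\mathsf r[q]$ is nonnegative, so

$$e^{2r}\ge\frac{D+\zeta}{D(1+\zeta)}=1+\frac\zeta{1+\zeta}\cdot\frac{\bar q}D .$$

It follows that

$$\frac1{\bar q}=1+\frac D{\bar q}\ge1+\frac{\zeta}{(1+\zeta)(e^{2r}-1)}\ge\zeta\,h(r).\qquad∎$$

## Appendix B. Detailed Proof of the Lower Bounds

We prove the lower bound of Theorem 1 and Theorem 2(a) together. Fix a learner with budget $R<\infty$, and fix $\epsilon,\delta\in(0,1)$.

**Step 1: isolate one support example.** Let $\Omega_0=(\mathcal T,(u_j,s_j,y_j)_{j\le K})$ and $\Omega=(\Omega_0,J)$. Given $\Omega_0$, the $g_j$ are independent standard Gaussians. Consequently,

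$$I(\phi;g_J\mid\Omega)=\frac1K\sum_jI(\phi;g_j\mid\Omega_0)\le\frac1KI(\phi;g_1,\dots,g_K\mid\Omega_0)\le\frac RK.$$

The last inequality holds because $\phi$ is generated from $\mathcal D^s$. Thus $r_\omega=I(\phi;g_J\mid\Omega=\omega)/d$ has mean at most $\varrho$.

Condition on $\Omega=\omega$ with $r_\omega<\infty$. Let $q$ be the profile of $U=\phi$ with respect to $X=g_J$. Set

$$q_1=\epsilon n/d,\qquad\tilde q=\max\{q,q_1\}.$$

The function $\tilde q$ is nonincreasing. Lemma 1 and the convexity of $-\log(1-x)$ give

$$\mathsf r[\tilde q]\le\mathsf r[q]-\tfrac12\log(1-q_1)\le r_\omega+\epsilon\varrho.\tag{5}$$

**Step 2: reduce to estimating the weight.** Condition also on a query label $y'\ne y_J$. Project the prediction onto the segment between $y'$ and $y_J$, and write the result as $\hat\lambda y_J+(1-\hat\lambda)y'$. The loss is at least $2(\hat\lambda-\lambda)^2$.

The nuisance part of the mixed input is

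$$z=aX+\sqrt v\,g',\qquad a=\lambda s_J,\qquad v=(1-\lambda)^2s'^2 .$$

Under our conditioning, $(a,v,\bar u)$ is independent of $(U,X,g')$. For fixed $\bar u$, the function $\psi=s_J\hat\lambda$ is a bounded function of $(U,z)$, and $(\hat\lambda-\lambda)^2=(\psi-a)^2/s_J^2$.

**Step 3: smooth the prior.** Each of $\lambda,s',u'$ has a density that is continuous and positive on an open set of full probability. Bound each density from below by the square of a smooth function compactly supported in that open set, losing mass at most $\delta$. Only finitely many content densities occur.

The map $(\lambda,s',u')\mapsto(a,v,\bar u)$ is a diffeomorphism onto its image for $0<\lambda<1$ and $s'>0$. It depends smoothly on $(s_J,u_J)$, which ranges over a compact set. The density of $(a,v,\bar u)$ therefore dominates a function $\chi^2$ of mass at least $1-3\delta$, with $\chi$ smooth. Uniformly in $\omega$ and $y'$, the $C^1$ norm of $\chi$ is bounded and its support lies in a fixed compact subset of $(0,\infty)^2\times\mathbb R^{d_0}$. These bounds do not involve $K,d,R$.

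Apply Lemma 3 for each $\bar u$, divide by $s_J^2$, and integrate over $\bar u$. The error term is at most $C_\delta/(\epsilon n)^2$. The main integrand is

$$\frac{\lambda^2}d\int_0^{v/a^2}\frac{d\tau}{\tilde q}\ \le\ \frac{(1-\lambda)^2s'^2}{s_J^2\,dq_1}\ \le\ \frac4{\epsilon n}.$$

Replacing $\chi^2$ by the true density therefore changes the main term by at most $12\delta/(\epsilon n)$. Finally, $v/a^2\ge\zeta(1-\lambda)^2/\lambda^2$. Hence

$$\mathbb E\big[(\hat\lambda-\lambda)^2\mid\omega,y'\big]\ge\frac1d\int_0^\infty\frac G{\tilde q}\,d\tau-\frac{12\delta}{\epsilon n}-\frac{C_\delta}{(\epsilon n)^2}.$$

**Step 4: average.** By (5) and Lemma 4, the integral is at least $m\zeta^2h(r_\omega+\epsilon\varrho)$. Write

$$h(r)=1-k_\alpha+\frac{k_\alpha}{1-e^{-2r}}.$$

This function is convex and decreasing. It satisfies $h((1+\epsilon)r)\ge h(r)/(1+\epsilon)$, because $1-e^{-2r}$ is concave and vanishes at zero. Also $\Pr(y'\ne y_J\mid\Omega)=1-1/N$. Jensen's inequality over $\omega$ now gives

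$$\frac{n\mathcal L}{c_\alpha}\ge\frac{\zeta^2\big(1-(1-k_\alpha)e^{-2\varrho}\big)}{1+\epsilon}-\frac{12\delta}{m\epsilon}-\frac{C_\delta}{m\epsilon^2n}.$$

If $R=\infty$, the same inequality follows from Steps 2 and 3 with $\tilde q\equiv1$, since $\int G=m\zeta$. The inequality is uniform over learners and over $K$. Let $n\to\infty$, then $\delta\to0$, then $\epsilon\to0$. ∎

## Appendix C. Detailed Proof of the Upper Bounds

### C.1 Proof of Lemma 5

Put $p=\nu/d$. The inner product $V$ of a uniform unit vector with a fixed unit vector has density $A_d(1-x^2)^{(d-3)/2}$, where $A_d\asymp\sqrt d$. We use two estimates:

$$\Pr\big(\sqrt p\le V\le\sqrt{2p}\big)\ge c\,\nu^{-1/2}(1-p)^{(d-1)/2},\qquad\Pr\big(V\ge\sqrt{tp}\big)\le(1-tp)^{(d-1)/2}.\tag{6}$$

For the first, insert the factor $x/\sqrt{2p}\le1$ and integrate. Then use $(1-2p)_+\le(1-p)^2$ and $(1-p)^{(d-1)/2}\le e^{-\nu/4}$. For the second, substitute $1-x^2=(1-tp)(1-y^2)$ and use $y\le x$.

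**Encoding.** Draw $L=\lceil\nu(1-p)^{-(d-1)/2}\rceil$ independent uniform unit vectors as codewords. Select the first codeword $e$ with $\langle e,\xi/\|\xi\|\rangle\in[\sqrt p,\sqrt{2p}]$, and let $\gamma=\langle e,\xi\rangle$.

If such a codeword exists and $\gamma\in[(1-\nu^{-1/4})\sqrt\nu,\,4\sqrt\nu]$, round $\gamma$ up to a multiple $\hat\gamma$ of $1/\nu$ and set $w=e/\hat\gamma$. Otherwise set $w=0$ and send a failure symbol.

By (6), a suitable codeword exists with probability at least $1-e^{-c\sqrt\nu}$. Since $d\ge\nu$, Gaussian concentration gives $|\,\|g\|/\sqrt d-1|\le\nu^{-1/4}$ with probability $1-O(e^{-c\sqrt\nu})$. On these events the encoder succeeds, which proves (i). For $t=0$, send $\hat\gamma$ and the index of $e$.

**Hashing.** For $t>0$, assign the codewords independently and uniformly to $B=\lceil\nu^2L(1-tp)^{(d-1)/2}\rceil$ bins. Send $\hat\gamma$ and the bin of $e$. In both cases the alphabet has the stated size.

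Let $Z=\rho g+\sqrt{1-\rho^2}\,g'$. The decoder looks for a unique codeword in the bin whose inner product with $Z/\|Z\|$ is at least $\sqrt{tp}$. Since $g'$ is independent of $e$, with probability $1-O(e^{-c\sqrt\nu})$ we have

$$\langle e,Z\rangle\ge\rho(1-\nu^{-1/4})\sqrt\nu-\nu^{1/4},\qquad\|Z\|\le(1+\nu^{-1/4})\sqrt d .$$

As $\rho\ge\sqrt t+\epsilon$, the selected codeword then passes the test for large $\nu$.

The vector $Z$ is independent of the codebook. By (6), the expected number of passing codewords is at most $L(1-tp)^{(d-1)/2}$. The bins are independent of the codewords and the data. So another passing codeword shares the bin of $e$ with probability at most $\nu^{-2}$. ∎

### C.2 Proof of the upper bound in Theorem 1

**Budget.** Differentiation gives $b_{d,t}'(\nu)\ge(1-t)/2$. Also $b_{d,t}(\nu_0)=\varrho d$ at

$$\nu_0=\frac{d(1-e^{-2\varrho})}{1-te^{-2\varrho}}.\tag{7}$$

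Taking $\nu=\nu_0-C\log\nu_0$ with $C$ large therefore pays for any overhead of $O(\log\nu_0)$ nats. This includes storing a rounded content.

For Algorithm 1 we have $t=0$ and $\nu=n-C\log n$. Each example then uses at most $R/K$ nats. The same $\nu$ is used when $R=\infty$.

**A good event.** Let $\delta=C_0\sqrt{\log(Kn)/n}$ with $C_0$ large. Given the code and $J$, the probe $w_J$ is independent of $\xi'$, and each $w_j$ with $j\ne J$ is independent of $z$. Lemma 5 and Gaussian tail bounds show that, with probability $1-O(n^{-2})$,

$$|\langle w_J,\xi_J\rangle-1|\le1/\nu,\qquad|\langle w_J,\xi'\rangle|\le\delta/2,\qquad\max_{j\ne J}|\langle w_j,z\rangle|\le\delta .$$

The loss is always at most $2$, so the complement contributes $o(1/n)$. On the good event,

$$\langle w_J,z\rangle=\lambda+(1-\lambda)\langle w_J,\xi'\rangle+O(1/n).\tag{8}$$

Hence $|\hat\lambda-\lambda|\le\delta$, and $\hat J=J$ whenever $\lambda>2\delta$. Whether or not $\lambda>2\delta$, boundedness of the contents gives

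$$\bar u-\hat\lambda\hat u_{\hat J}-(1-\hat\lambda)u'=\lambda u_J-\hat\lambda\hat u_{\hat J}+(\hat\lambda-\lambda)u'=O(\delta).$$

The content supports are a positive distance apart. For a large constant $C_1$, step 3 therefore recovers $y'$ whenever $\lambda\le1-C_1\delta$. Also $\ell(\hat u_j)=y_j$ for large $n$.

**Loss.** On the good event with $2\delta<\lambda\le1-C_1\delta$, both labels are correct, and the loss equals $\|y_J-y'\|^2(\hat\lambda-\lambda)^2$. Clipping can only reduce the error. By (8) and independence, this range contributes at most

$$2\Big(1-\frac1N\Big)\,m\,(1+\eta)^2\,\frac{1+o(1)}n .$$

If $\lambda\le2\delta$, both the prediction and the target are within $O(\delta)$ of $y'$. If $\lambda>1-C_1\delta$, both are within $O(\delta)$ of $y_J$. These two ranges have probability $O(\delta^\alpha)$. They contribute $O(\delta^{2+\alpha})$, which is $o(1/n)$ along a regular sequence.

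Finally, fix a realization of the code whose loss is at most the average. ∎

### C.3 Proof of Theorem 2(b) and (c)

Fix $\theta,\lambda_0\in(0,1)$ and $t$ with

$$0<t<\frac{\lambda_0^2}{\lambda_0^2+(1+\eta)^2(1-\lambda_0)^2}.\tag{9}$$

Split the nuisance coordinates into a first block of size $\lceil\theta d\rceil$ and a second block containing the rest. Give each block $\varrho$ nats per coordinate, and charge the rounded content to the first block.

Apply Lemma 5 with parameter $0$ on the first block and parameter $t$ on the second. By (7), we obtain probes $w^{(1)},w^{(2)}$ with

$$\nu_1\sim\theta n,\qquad\nu_2\sim\frac{(1-\theta)n}{1-te^{-2\varrho_*}} .$$

The combined probe $w=(\nu_1w^{(1)},\nu_2w^{(2)})/(\nu_1+\nu_2)$ has squared norm at most $(1+o(1))/(\nu_1+\nu_2)$. With probability $1-O(n^{-2})$, its inner product with $\xi$ is $1+O(1/n)$.

The predictor first computes $\hat J$ and $\hat\lambda$ from the first block. If $\hat\lambda>\lambda_0$, it decodes $w^{(2)}_{\hat J}$ using the second block of $z$, and recomputes $\hat\lambda$ with the combined probe. If decoding returns no unique codeword, it keeps the first estimate. It then performs step 3 of Algorithm 1.

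Given $\lambda,s_J,s'$, the squared correlation between coordinates of $g_J$ and $z$ is

$$\frac{\lambda^2s_J^2}{\lambda^2s_J^2+(1-\lambda)^2s'^2}\ge\frac{\lambda^2}{\lambda^2+(1+\eta)^2(1-\lambda)^2}.$$

By (9), for large $n$ this exceeds $t$ by a fixed margin whenever $\lambda\ge\lambda_0-\delta$. For these $\lambda$, decoding the second probe of example $J$ fails with probability $O(n^{-2})$.

Intersect the good event of C.2 for the first block with this decoding event, and with the first two good-event conditions for the combined probe. On the intersection:

- For $\lambda<\lambda_0-\delta$, the first probe is used.
- For $\lambda>\lambda_0+\delta$, the combined probe is used.
- In between, one of the two is used. This range has probability $o(1)$, and the error in (8) has conditional second moment $O(1/n)$ for either probe. It contributes $o(1/n)$.

The rest of C.2 applies unchanged and gives

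$$\frac{n\mathcal L^*(R)}{c_\alpha}\le(1+\eta)^2\left[\Big(\theta+\frac{1-\theta}{1-te^{-2\varrho_*}}\Big)^{-1}+\frac{\Pr(\lambda\le\lambda_0)}{\theta m}\right]+o(1).\tag{10}$$

For (b), take $\theta=\frac12$ and $t=\lambda_0^2/5$, which satisfies (9) for every $\eta\le1$. The bracket in (10) is at most

$$\frac1{1+\lambda_0^2e^{-2\varrho_*}/10}+O(\lambda_0^\alpha).$$

Since $\alpha>2$, this is less than one for a small $\lambda_0$ depending only on $\alpha$ and $\varrho_*$.

For (c), take $\theta$ small and $t<\frac12$ close to $\frac12$. The first term of the bracket is then arbitrarily close to $1-\frac12e^{-2\varrho_*}$. Choose $\lambda_0<\frac12$ close enough to $\frac12$ that (9) holds for all small $\eta$. As $\alpha\to\infty$, we have $\Pr(\lambda\le\lambda_0)\to0$ while $m\ge\frac14$, so the second term vanishes. Taking $\eta$ small completes the proof. ∎
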